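# ON THE SIDE INFORMATION NEEDED TO ESTIMATE A REVERSIBLE NOISE LEVEL OR A HAMMING DISTANCE

Claude

*Autonomous unpublished manuscript*

A helper observes i.i.d. letters $X^n$ from a finite alphabet. A statistician observes the copy $Y^n$ obtained by running a stationary reversible Markov chain on each letter for an unknown time $\theta$. After one message $U$ from the helper he must estimate $p=\Pr\{X_i\ne Y_i\}$, of which only $p\ge e^{-L}$ is known. We solve this case of the minimax problem of Ahlswede and Burnashev to first order. Let $L\to\infty$ and $\varepsilon\to0$, with enough samples and with $\delta$ bounded away from 1. Then, whatever the chain, relative error $\varepsilon$ at confidence $1-\delta$ costs

$$(1+o(1))\,aL\ \text{ nats},\qquad a=z_\delta^2/\varepsilon^2,$$

where $z_\delta$ is the two-sided normal quantile. The converse grows out of the sharp inequality $\int_0^\infty\theta I(\theta;Y^n|U)\,d\theta\le I(X^n\wedge U)$ between Fisher information and mutual information. For the same $\varepsilon,\delta$ and $a=o(n)$, we deduce that the one-way public-coin complexity of approximating the Hamming distance of two arbitrary $n$-bit words is $(1+o(1))\,a\log_2(n/a)$ bits. Finally, for the symmetric Bernoulli family with log-odds in $(-L,L)$, the Ahlswede–Burnashev function satisfies $J(R)\sim\min\{R/L,e^{-L}\}$ as $L\to\infty$, uniformly in the rate $R$.

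*Key words and phrases.* Side information, minimax estimation, confidence intervals, Fisher information, entropy production, communication complexity.

**1. Introduction.** Two long records are kept at different places, and one is a corrupted copy of the other. They may be versions of a file or the genomes of related organisms. One wants to know what fraction of the letters differ, and often not even its order of magnitude is known beforehand. How much must be communicated to estimate it to a given relative accuracy?

Ahlswede and Burnashev (1990) set up the minimax theory of such questions. A helper describes $X^n$ at rate $R$ to a statistician who holds $Y^n$. Their figure of merit is a limit $J(R)=\lim J_n(R)$, where $J_n$ is the best Fisher information per letter that a single description of $n$ letters guarantees at *every* parameter value. The main problem they left open was to make this limit accessible, and in particular to decide whether $J_n=J_1$. Their own evaluations of $J$ rest on a tensorization lemma whose proof has a gap, as Han and Amari (1998) observed. We do not use that lemma.

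Coding schemes for this problem were given by Zhang and Berger (1988), Han and Amari (1995) and Amari (2011). Sharp converses are scarce. Hadar, Liu, Polyanskiy and Shayevitz (2019) proved that, with unlimited samples and $k$ nats, the minimax squared error for a binary or Gaussian correlation $\rho$ is asymptotic to $1/(2k)$. The worst case is $\rho=0$. Near another $\rho$ they placed the risk between $(1-|\rho|)^2/(2k)$ and $(1-\rho^2)^2/(2k)$. Chen, Watanabe and Yu (2026) found the largest Fisher information at a given $\rho$ when each of two binary terminals sends one bit. These converses examine one parameter value at a time. They therefore do not see the feature that distinguishes $J$: different parameter values compete for the same message.

We determine the outcome of this competition for every stationary reversible noise on a finite alphabet. The Fisher information about $\log\theta$, *integrated* over $\log\theta$, is at most the length of the message (Theorem 1). Thus a message of $k$ nats that has to serve a range of length $L$ supplies on average at most $k/L$ units of information. For $L\to\infty$ and $k/L\to\infty$ we show that the errors of any estimator have at least the corresponding normal tails, also in the zone of moderate deviations (Theorem 3). With enough samples, simple block counts attain these bounds (Theorem 4). They are optimal for quadratic loss even when the message is as short as $(N/2+o(1))L$, for a fixed integer $N$. The minimax relative squared error then tends to $2/(N+2)$.

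The result has a consequence in the communication model of Yao (1979). The sketch of Alon, Matias and Szegedy (1999) approximates a Hamming distance with $O(\varepsilon^{-2}\log(1/\delta)\log n)$ bits. Kane, Nelson and Woodruff (2010) and Jayram and Woodruff (2013) proved lower bounds of this order for norm estimation, with unspecified constants. Sharp constants are known in neighboring problems for restricted classes of sketches. Burr, Gao and Knoll (2018) treat the dimension of linear maps, and Pettie and Wang (2021) treat the Fisher information per bit of linearizable cardinality sketches. Theorem 5 gives the leading constant for the Hamming distance among *all* one-way protocols, as $\varepsilon\to0$ with $z_\delta^2/\varepsilon^2=o(n)$. To our knowledge it was not known for any confidence level.

Two of our tools come from stochastic thermodynamics. Lemma 1 is a form of the quadratic bound of Gingrich, Horowitz, Perunov and England (2016). The change of jump rates in Section 5 is a time-dependent version of one used for uncertainty relations [cf. Liu, Gong and Ueda (2020)]. With it Nishiyama and Hasegawa (2025) obtained a pointwise bound which in our setting reads $\theta^2I(\theta)\le k/2$. Integration of that bound over a range of length $L$ gives $kL/2$, where we obtain $k$. The Bayes argument in Section 5 follows the idea by which Stein and Wald (1947) showed that sequential sampling does not improve fixed-width intervals for a normal mean.

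Section 2 describes the model. Section 3 studies divergences along a reversible chain. The lower bounds are proved in Sections 4 and 5. Section 6 contains the encoding, and Section 7 shows that it attains the bounds. In Section 8 we evaluate $J$ asymptotically in the symmetric Bernoulli case.

**2. A model with reversible noise.** We are given:

(2.1) A finite set $\mathcal X$ with $d\ge2$ elements.

(2.2) An irreducible Markov generator $Q$ on $\mathcal X$ whose stationary distribution $P$ satisfies $P(x)Q(x,y)=P(y)Q(y,x)$.

The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. with distribution $P(x)e^{\theta Q}(x,y)$, where $\theta>0$ is unknown. The helper sends $s_n(X^n)$. The length of this message is $\log\|s_n\|$, where $\|s_n\|$ is the number of values of $s_n$. Logarithms are natural unless marked otherwise. From the message and $Y^n$ the statistician forms an estimate $\hat p$ of

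$$p=p(\theta)=P_\theta\{X_i\neq Y_i\}.$$

The parameter set and the relative error are

$$\Theta_L=\{\theta:p(\theta)\ge e^{-L}\},\qquad \mathcal E=\hat p/p-1.\tag{2.3}$$

Our main object is

$$k_n(L,\varepsilon,\delta)=\min\Big\{\log\|s_n\|:\ \sup_{\theta\in\Theta_L}P_\theta\{|\mathcal E|>\varepsilon\}\le\delta\ \text{ for some }\hat p\Big\}.\tag{2.4}$$

The lower bounds hold for a wider class of messages. Let $\mathcal M_n[k]$ consist of the finite-valued $U$ that are produced from $X^n$ by a channel not depending on $\theta$, are conditionally independent of $Y^n$ given $X^n$, and have mutual information $I(X^n\wedge U)\le k$. Shared randomness is covered by making it part of $U$.

Throughout, $Z$ is standard normal and $z_\delta$ is defined by $\Pr\{|Z|>z_\delta\}=\delta$, $0<\delta<1$. Limits are taken along sequences in which $Q$ is fixed and $n,L,k,\varepsilon,\delta$ may vary.

By the spectral theorem, $p(\theta)=\sum_j c_j(1-e^{-\lambda_j\theta})$ with $c_j,\lambda_j>0$. Hence

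$$\kappa(u)=\frac{d}{du}\log p(e^u)\in(0,1],\qquad \kappa(u)\to1\ \text{ as }u\to-\infty.\tag{2.5}$$

Our priors for $\log\theta$ will live on or near the interval

$$T=[-L+\sqrt L,\,-\sqrt L],\qquad |T|\sim L.\tag{2.6}$$

For large $L$, every $u$ within distance 1 of $T$ has $e^u\in\Theta_L$, and $\kappa(u)\to1$ uniformly for these $u$.

EXAMPLE 1 (Symmetric Bernoulli case). Let $\mathcal X=\{-1,1\}$ and $Q(x,-x)=\frac12$. Then $Y^n$ is the output of a binary symmetric channel with crossover probability $p=(1-e^{-\theta})/2$, and $\Theta_L$ corresponds to $e^{-L}\le p<\frac12$.

EXAMPLE 2 (Substitution models). For $d=4$, (2.2) is the general time-reversible model of nucleotide substitution. By Theorem 4, a 95% interval of relative half-width $\varepsilon$ asymptotically costs about $3.84\,L/\varepsilon^2$ nats, regardless of the base frequencies and substitution rates.

**3. On divergence, mutual information and entropy production.** Fix $U\in\mathcal M_n[k]$ and discard its values of probability 0. Let $\mu_t$ be the distribution of $(U,Y^n)$ for $\theta=t$, and $\mu_0$ that of $(U,X^n)$. The conditional Fisher information $I(\theta;Y^n|U)$ is the Fisher information of the family $(\mu_\theta)$.

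The $\mu_t$ are the marginals of a finite Markov chain that leaves $U$ unchanged and moves the $n$ letters independently according to $Q$. Its generator $G$ is reversible with respect to $\pi=P_U\times P^n$. For every state $\zeta$, the function $\mu_t(\zeta)$ is analytic in $t$ and positive for $t>0$.

An *edge* is an ordered pair $\gamma=(\zeta,\zeta')$ of distinct states with $G(\gamma)>0$. Its reversal is $\bar\gamma$. The flow through $\gamma$ is $j_t(\gamma)=\mu_t(\zeta)G(\gamma)$, and for every function $\phi$,

$$\frac d{dt}\sum_\zeta\mu_t(\zeta)\phi(\zeta)=\sum_\gamma j_t(\gamma)[\phi(\zeta')-\phi(\zeta)].\tag{3.1}$$

Define

$$A_t(\gamma)=\log\frac{j_t(\gamma)}{j_t(\bar\gamma)},\qquad 
\xi_t(\gamma)=\tanh\frac{A_t(\gamma)}2=\frac{j_t(\gamma)-j_t(\bar\gamma)}{j_t(\gamma)+j_t(\bar\gamma)},\qquad 
\sigma(t)=\sum_\gamma j_tA_t.$$

Pairing $\gamma$ with $\bar\gamma$ and using $|\tanh x|\le|x|$, we get

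$$0\le\sum_\gamma j_t\xi_t^2\le\tfrac12\sigma(t).\tag{3.2}$$

By reversibility, $A_t(\gamma)$ is the decrease of $\log(\mu_t/\pi)$ along $\gamma$. So (3.1) gives $\sigma(t)=-\frac d{dt}D(\mu_t\|\pi)$, where $D$ is the Kullback–Leibler divergence. The function $\sigma$ is called the entropy production. Since $D(\mu_0\|\pi)=I(X^n\wedge U)\le k$,

$$\int_0^\infty\sigma(gt)\,dt\le k/g\qquad\text{for every }g>0.\tag{3.3}$$

This is the only way in which the constraint on the helper will be used.

LEMMA 1. *If $w(\bar\gamma)=-w(\gamma)$ for all edges, then for $t>0$,*

$$\Big(\sum_\gamma j_tw\Big)^2\le\sigma(t)\sum_\gamma j_t\,(e^w-1-w).$$

PROOF. Consider a pair $\{\gamma,\bar\gamma\}$ with flows $j=ce^{A/2}$ and $\bar\jmath=ce^{-A/2}$, where $A\neq0$. The convex function $\cosh\sqrt y$ lies above its tangent at $y=A^2/4$. Hence

$$\cosh(w+A/2)-\cosh(A/2)\ge\frac{\sinh(A/2)}{A}(w^2+Aw).$$

After multiplication by $2c$ this becomes

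$$j(e^w-1-w)+\bar\jmath\,(e^{-w}-1+w)\ge(j-\bar\jmath)\,w^2/A.$$

Now sum over these pairs and use the Cauchy–Schwarz inequality

$$\Big(\sum(j-\bar\jmath)w\Big)^2\le\sum(j-\bar\jmath)A\cdot\sum(j-\bar\jmath)w^2/A.$$

Pairs with $A=0$ contribute nothing to the left side of the assertion. □

For $r,s>0$ put

$$K(r,s)=\sum_\gamma j_r\,(e^w-1-w),\qquad w=A_s-A_r.\tag{3.4}$$

LEMMA 2 (Two time scales). *Let $r(v),s(v)$ be continuously differentiable on $[0,1]$ and positive on $(0,1]$. Suppose that $r(0)=s(0)=0$, $r'(0)=s'(0)$ and $s'>0$. Put*

$$\Gamma=\int_0^1\frac{(r'-s')^2}{s'}\,\sigma(r)\,dv.$$

*Then*

(a) $D(\mu_{r(1)}\|\mu_{s(1)})\le\Gamma/4$,

(b) $\int_0^1s'K(r,s)\,dv\le\Gamma$.

PROOF. The function $w$ in (3.4) is the increase of $\log(\mu_r/\mu_s)$ along an edge. Apply (3.1) to $\log(\mu_r/\mu_s)$ at time $r$ and to $\mu_r/\mu_s$ at time $s$. This gives

$$\partial_rD(\mu_r\|\mu_s)=\sum_\gamma j_rw,\qquad 
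\partial_sD(\mu_r\|\mu_s)=-\sum_\gamma j_r(e^w-1).$$

By Lemma 1, therefore,

$$\frac d{dv}D(\mu_r\|\mu_s)=(r'-s')\sum_\gamma j_rw-s'K\le|r'-s'|\sqrt{\sigma(r)K}-s'K.$$

The right side is bounded by each of

$$\frac{(r'-s')^2\sigma(r)}{4s'}\qquad\text{and}\qquad\frac{(r'-s')^2\sigma(r)}{2s'}-\frac{s'K}2 .$$

As $t\to0$, each $\mu_t(\zeta)$ is asymptotic to a positive multiple of a power of $t$. Since $r/s\to1$ as $v\to0$, the divergence tends to 0 there. Integrating the two bounds gives (a) and (b). □

We shall use the time changes

$$g_h(v)=v+hv^2,\qquad 0\le v\le1.$$

Part (b) of Lemma 2 implies that $\xi$ is, on average, insensitive to them.

LEMMA 3. *For $|h|\le\frac14$ let*

$$B(t,h)=t\int_0^1\sum_\gamma\big(j_{tv}+j_{tg_h(v)}\big)\big(\xi_{tv}-\xi_{tg_h(v)}\big)^2dv.$$

*Then $\int_0^\infty B(t,h)\,dt/t\le48h^2k$.*

PROOF. With $w=A_s-A_r$,

$$(\xi_r-\xi_s)^2\le\min\{w^2/4,\,4\}\le2(e^w-1-w),$$

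because $e^w-1-w\ge w^2/(2+|w|)$. Thus $\sum j_r(\xi_r-\xi_s)^2\le2K(r,s)$.

Apply Lemma 2(b) to $(r,s)=(tv,tg_h(v))$ and to the reversed pair. In both cases $s'\ge t/2$ and $|r'-s'|=2|h|tv$, so

$$t\int_0^1K(r,s)\,dv\le16h^2t\int_0^1v^2\sigma(r)\,dv.$$

Since $r/t\ge3v/4$, (3.3) shows that the integral of the right side against $dt/t$ is at most $\frac{32}3h^2k$. The two cases together give $\frac{128}3h^2k$. □

**4. The integrated informational inequality.** Our first theorem holds for every sample size and every message.

THEOREM 1. *Assume* (2.1) *and* (2.2). *For $U\in\mathcal M_n[k]$ and every $c>0$,*

$$\int_0^\infty D(\mu_{c\theta}\|\mu_\theta)\,\frac{d\theta}\theta\le(c-1-\log c)\,k.\tag{4.1}$$

*Moreover,*

$$\int_0^\infty\theta\, I(\theta;Y^n|U)\,d\theta\le k.\tag{4.2}$$

For no $Q$ can the constants be lowered (Remark 1 in Section 7). The inequality leads directly to a bound for quadratic loss.

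THEOREM 2. *As $L\to\infty$, uniformly in $n$, $k$, $U\in\mathcal M_n[k]$ and the estimator,*

$$\sup_{\theta\in\Theta_L}E_\theta\,\mathcal E^2\ge\frac{1-o(1)}{1+k/L}.$$

PROOF OF THEOREM 1. Put $h=c-1$. Lemma 2(a) with $r=tg_h(v)$ and $s=tv$ gives

$$D(\mu_{ct}\|\mu_t)\le h^2t\int_0^1v^2\sigma(tg_h(v))\,dv.$$

By (3.3), the integral against $dt/t$ is at most

$$k\int_0^1\frac{h^2v}{1+hv}\,dv=k\,(h-\log(1+h)).$$

This is (4.1). As $h\to0$, we have $2h^{-2}D(\mu_{(1+h)t}\|\mu_t)\to t^2I(t;Y^n|U)$. Fatou's lemma yields (4.2). □

PROOF OF THEOREM 2. We adapt the van Trees argument [cf. Gill and Levit (1995)]. Fix $\eta>0$. By rescaling a fixed smooth density we obtain a prior density $\lambda$ for $u=\log\theta$ on $T$ that vanishes at the end points and satisfies

$$\lambda\le(1+\eta)/|T|,\qquad\int\lambda'^2/\lambda=O(L^{-2}).$$

Let $S=\partial_u\log[\lambda(u)\mu_{e^u}(U,Y^n)]$, and let $E$ include the average over $u$. Since $\partial_u\mathcal E=-\kappa(1+\mathcal E)$, integration by parts gives $E(\mathcal ES)=E[\kappa(1+\mathcal E)]$. Hence

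$$(E\kappa)^2=\big(E[\mathcal E(S-\kappa)]\big)^2\le E\mathcal E^2\cdot E(S-\kappa)^2.$$

The score of $\mu_{e^u}$ has mean 0 given $u$. By (4.2) and (2.5),

$$E(S-\kappa)^2=\int\lambda\,e^{2u}I(e^u;Y^n|U)\,du+\int\lambda\Big(\frac{\lambda'}\lambda-\kappa\Big)^2du\le\frac{(1+\eta)k}{|T|}+1+O(L^{-1}).$$

Finally $E\kappa\to1$, and $\eta$ is arbitrary. □

**5. The informational bound for confidence intervals.** A bound on Fisher information does not by itself give sharp error probabilities, because for an arbitrary encoder the experiment $(\mu_\theta)$ need not be asymptotically normal. We therefore embed it in an experiment on paths, whose likelihood can be controlled.

THEOREM 3. *Let $L\to\infty$ and $a=k/L\to\infty$, with $n$ arbitrary. For any $U\in\mathcal M_n[k]$ and any estimators the following hold.*

(a) *For every nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*

$$\liminf\ \sup_{\theta\in\Theta_L}E_\theta\,\ell(\sqrt a\,|\mathcal E|)\ge E\,\ell(|Z|).$$

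(b) *If $\varepsilon\to0$ and $a\varepsilon^2\to\infty$, then*

$$\sup_{\theta\in\Theta_L}P_\theta\{|\mathcal E|>\varepsilon\}\ge\exp\{-(1+o(1))\,a\varepsilon^2/2\}.$$

*A. Two families of path measures.* Fix $t>0$ and $|h|\le\frac14$. Consider the jump processes $(\zeta(v))_{0\le v\le1}$ with initial distribution $\mu_0$ and rates

$$\mathbb P_h:\quad tG(\gamma)\,[1+2hv\,\xi_{tg_h(v)}(\gamma)],\qquad\qquad 
\mathbb Q_h:\quad tG(\gamma)\,[1+2hv\,\xi_{tv}(\gamma)].\tag{5.1}$$

The brackets lie in $[\frac12,\frac32]$, and $\mathbb P_0=\mathbb Q_0$. For a bounded function $\phi(v,\gamma)$ write

$$C(\phi)=t\int_0^1\sum_{\gamma\text{ leaving }\zeta(v)}G(\gamma)\phi(v,\gamma)\,dv.$$

We use two standard facts. Under $\mathbb P_0$, the variable $\sum_{\rm jumps}\phi-C(\phi)$ has mean 0 and variance $\mathbb E_0C(\phi^2)$. The process with rates $tG(1+y)$ has, with respect to $\mathbb P_0$, the log-density

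$$\sum_{\rm jumps}\log(1+y)-C(y).\tag{5.2}$$

LEMMA 4. *Under $\mathbb P_h$ the state $\zeta(v)$ has distribution $\mu_{tg_h(v)}$. In particular, $\zeta(1)$ is distributed as $(U,Y^n)$ for $\theta=t(1+h)$. Furthermore,*

$$D(\mathbb P_h\|\mathbb Q_h)\le8h^2B(t,h).$$

PROOF. Insert $\mu_{tg_h(v)}$ into the forward equation of $\mathbb P_h$. With $j,\bar\jmath,\xi$ taken at time $tg_h(v)$, the net flow through an edge is

$$t[j(1+2hv\xi)-\bar\jmath\,(1-2hv\xi)]=t(1+2hv)(j-\bar\jmath)=tg_h'(v)(j-\bar\jmath).$$

So the equation is satisfied, and its solution is unique.

Let $\alpha,\beta$ be the two brackets in (5.1). By (5.2) the divergence equals

$$t\int_0^1\sum_\gamma j_{tg_h(v)}\,[\alpha\log(\alpha/\beta)-\alpha+\beta]\,dv.$$

The expression in square brackets is at most $(\alpha-\beta)^2/\beta\le8h^2(\xi_{tv}-\xi_{tg_h(v)})^2$. □

In both parts of the proof $\log t$ is uniform on $T$, and $\langle\cdot\rangle$ denotes the average over $t$. By (3.3) and Lemma 3,

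$$\langle t\sigma(tg)\rangle\le\frac{k}{g|T|},\qquad\langle B(t,h)\rangle\le\frac{48h^2k}{|T|},\qquad\frac k{|T|}\sim a.\tag{5.3}$$

*B. Proof of Theorem* 3(a). Put $b=a^{-1/3}$ and $\tau=a^{-2/5}$. Independently of $t$, let $h$ have the distribution $\mathcal N(0,\tau^2)$ conditioned on $[-b,b]$, and let $\theta=t(1+h)$. We show that under this prior, for every fixed $x>0$,

$$\limsup\Pr\{\sqrt a\,|\mathcal E|\le x\}\le\Psi(x^2),\qquad\text{where }\Psi(y)=\Pr\{Z^2\le y\}.\tag{5.4}$$

The prior does not depend on $x$. Thus (a) follows from (5.4) by integration over the level sets of $\ell$ and Fatou's lemma.

Let $\mathbb P$ and $\mathbb Q$ be the joint distributions of $t$, $h$ and the path when the path is drawn from $\mathbb P_h$ and $\mathbb Q_h$, respectively. We apply the estimator to $\zeta(1)$. By Lemma 4, the probability in (5.4) is a $\mathbb P$-probability, and

$$D(\mathbb P\|\mathbb Q)=O(b^4a)\to0.\tag{5.5}$$

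By (2.5), $\partial_h\log p(t(1+h))\to1$ uniformly. Hence $\sqrt a|\mathcal E|\le x$ implies $|h-c|\le r$, where $c$ is a function of $(t,\zeta(1))$ and $r=(1+o(1))x/\sqrt a$ is not random.

We first work under $\mathbb Q$. Suppose that the path jumps along $\gamma_i$ at time $v_i$, and put

$$w_i=2v_i\xi_{tv_i}(\gamma_i),\qquad W=\sum_iw_i^2.$$

These quantities do not involve $h$. By (5.2), the log-likelihood is $\sum_i\log(1+hw_i)$ plus a linear function of $h$. So the posterior density $\varphi$ of $h$, given $t$ and the path, satisfies on $[-b,b]$

$$(\log\varphi)''\ge-\Lambda,\qquad\Lambda=\tau^{-2}+W/(1-2b)^2.$$

If $|c|\le b/2$, the function

$$y\mapsto[\varphi(c+y)+\varphi(c-y)]\,e^{\Lambda y^2/2}$$

is even on $[-b/2,b/2]$ and is a sum of two log-convex functions. It is therefore nondecreasing on $[0,b/2]$. Since $r=o(b)$, the posterior probability of $|h-c|\le r$ is at most

$$\Psi(r^2\Lambda)\big/\Psi(b^2\Lambda/4).$$

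The denominator is at least $\Psi(b^2/4\tau^2)$, which tends to 1. If $|c|>b/2$, then $|h-c|\le r$ forces $|h|>b/2-r$, an event whose prior probability tends to 0. Therefore

$$\mathbb Q\{|h-c|\le r\}\le E_{\mathbb Q}\Psi(r^2\Lambda)+o(1).$$

By (5.5) and Pinsker's inequality we may replace $\mathbb Q$ by $\mathbb P$ on both sides. Since $\Psi$ is concave,

$$\mathbb P\{|h-c|\le r\}\le\Psi(r^2E_{\mathbb P}\Lambda)+o(1).\tag{5.6}$$

It remains to bound $E_{\mathbb P}W$. Use Lemma 4, (3.2) and

$$\xi_{tv}^2\le(1+b)\xi_{tg_h(v)}^2+(1+1/b)(\xi_{tv}-\xi_{tg_h(v)})^2.$$

They give

$$E_{\mathbb P_h}W\le(1+2b)\,t\int_0^14v^2\sum_\gamma j_{tg_h(v)}\xi_{tv}^2\,dv
\le(1+O(b))\int_0^12v^2\,t\sigma(tg_h(v))\,dv+O(1/b)B(t,h).$$

As $g_h(v)\ge(1-b)v$, (5.3) yields $E_{\mathbb P}W\le(1+o(1))a$. Also $\tau^{-2}=o(a)$. Thus $r^2E_{\mathbb P}\Lambda\le x^2+o(1)$, and (5.6) proves (5.4). □

*C. Proof of Theorem* 3(b). Denote the supremum by $\delta^*$. By (2.5) there is an $r=(1+o(1))\varepsilon$ with

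$$\frac{p(t(1+r))}{p(t(1-r))}>\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{for }\log t\in T.$$

No estimate has relative error at most $\varepsilon$ at both of these parameter values. Let $F_\pm=-\log(d\mathbb P_{\pm r}/d\mathbb P_0)$. Lemma 4 and Jensen's inequality give, for every such $t$,

$$2\delta^*\ge\mathbb E_0\min\{e^{-F_+},e^{-F_-}\}\ge\exp\big(-\mathbb E_0\max\{F_+,F_-\}\big).\tag{5.7}$$

The point is that $F_+$ and $F_-$ have the same main term, path by path. Put $y_\pm=\pm2rv\,\xi_{tg_{\pm r}(v)}$, so that $|y_\pm|\le2r$. By (5.2),

$$F_\pm=C\big(y_\pm-\log(1+y_\pm)\big)-M_\pm,\qquad 
\mathbb E_0M_\pm^2=\mathbb E_0C\big(\log^2(1+y_\pm)\big),$$

where $M_\pm$ is the compensated sum of $\log(1+y_\pm)$ over the jumps. Define

$$C_0=C(4v^2\xi_{tv}^2),\qquad C_\pm=C\big((\xi_{tv}-\xi_{tg_{\pm r}(v)})^2\big).$$

Then $C(y_\pm^2)\le(1+r)r^2C_0+8rC_\pm$. Since $y-\log(1+y)\le(1+O(r))y^2/2$ for $|y|\le2r$,

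$$\max\{F_+,F_-\}\le(1+O(r))\big[\tfrac12r^2C_0+4r(C_++C_-)\big]+|M_+|+|M_-|.$$

By (3.2) and (5.3),

$$\langle\mathbb E_0C_0\rangle\le(1+o(1))a,\qquad\langle\mathbb E_0C_\pm\rangle=O(r^2a),\qquad\langle\mathbb E_0M_\pm^2\rangle=O(r^2a).$$

Taking logarithms in (5.7) and averaging over $t$, we obtain

$$\log\frac1{2\delta^*}\le(1+o(1))\frac{ar^2}2+O(ar^3)+O(r\sqrt a)=(1+o(1))\frac{a\varepsilon^2}2.\qquad\square$$

**6. Encoding the side information.** The helper will send $N$ counts, and the statistician will compare them with his own. Estimating a distance by squared differences of such counts is the method of Alon, Matias and Szegedy (1999). We need its cost and its error probability with exact constants.

PROPOSITION 1. *Let $M,\omega\ge1$, and let $(S_j,S_j')$, $1\le j\le N$, be i.i.d. pairs such that*

(i) *$S_j$ is a sum of independent $\{0,1\}$-valued variables and has mean $M$,*

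(ii) *$\Delta_j=S_j-S_j'$ is a sum of independent symmetric $\{-1,0,1\}$-valued variables and has an unknown variance $\nu\ge\omega$.*

*There is an encoding of $(S_1,\dots,S_N)$, depending only on $N,M,\omega$, of length at most*

$$N\big(\tfrac12\log M+\log\omega+3\big).\tag{6.1}$$

*From it and $(S_1',\dots,S_N')$ one can estimate $\nu$ as follows, uniformly over all distributions satisfying* (i) *and* (ii).

(a) *There is an estimator with*

$$E(\hat\nu/\nu-1)^2\le\frac{2+1/\omega}{N+2}+(6e^{-\omega})^N.$$

*For it, $\sqrt{N/2}\,(\hat\nu/\nu-1)$ is asymptotically standard normal as $N,\omega\to\infty$.*

(b) *Let $\omega\to\infty$, $\varepsilon\to0$, $\limsup\delta<1$ and $N=\lceil2(1+\eta)z_\delta^2/\varepsilon^2\rceil$, with $\eta>0$ fixed. There is an estimator that eventually satisfies*

$$\Pr\{|\hat\nu/\nu-1|>\varepsilon\}\le\delta-2^{-N}.$$

PROOF. If $\sum_j|S_j-M|\le\omega N\sqrt M$, the vector is sent exactly. Otherwise a special symbol is sent, and the estimate is 0.

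At most $2^N\binom{H+N}{N}$ integer vectors have $\ell_1$-norm at most the integer $H$. Centering at $\lfloor M\rfloor$, we see that at most $(6e\omega\sqrt M)^N$ vectors must be encoded. This gives (6.1). By (i), $E\exp\{\pm(S_j-M)/\sqrt M\}\le e$. So the special symbol has probability at most $(6e^{-\omega})^N$.

By (ii), $E\exp\{\pm\Delta_j/\sqrt\nu\}\le e$. Hence every moment of $\Delta_j/\sqrt\nu$ has a universal bound. If the summands of $\Delta_j$ have variances $q_i$, then $E\Delta_j^4=3\nu^2+\sum(q_i-3q_i^2)$. Therefore

$$2-2/\nu\le\operatorname{Var}(\Delta_j^2/\nu)\le2+1/\nu.\tag{6.2}$$

For (a) take $\hat\nu=\sum_j\Delta_j^2/(N+2)$. The bound follows from (6.2), and the normal limit from the Berry–Esseen theorem.

For (b) we truncate. Let

$$\hat\nu=\inf\Big\{y>0:\ \frac1N\sum_j\min\{\Delta_j^2/y,\ \varepsilon^{-1/2}\}\le1\Big\}.$$

Let $V_j^\pm$ be the summands for $y=(1\pm\varepsilon)\nu$. A relative error above $\varepsilon$ requires that the average of the $V_j^+$ exceed 1, or that the average of the $V_j^-$ be at most 1. By the bound on the eighth moment, truncation changes the means by $O(\varepsilon^{3/2})$. Thus

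$$EV_j^\pm=1\mp(1+o(1))\varepsilon,\qquad\operatorname{Var}V_j^\pm\to2,\qquad0\le V_j^\pm\le\varepsilon^{-1/2},$$

and the third moments are bounded.

By passing to subsequences we may assume that $z_\delta$ has a limit in $(0,\infty]$. If the limit is finite, the Berry–Esseen theorem bounds the probability of the two events by $\Pr\{|Z|>\sqrt{1+\eta}\,z_\delta\}+o(1)$. This is below $\delta$ by a positive constant. If the limit is infinite, Bernstein's inequality gives the bound

$$2\exp\{-(1+\eta+o(1))z_\delta^2/2\}=o(\delta).$$

In both cases $\log(1/\delta)=o(N)$, so $2^{-N}$ and $(6e^{-\omega})^N$ are $o(\delta)$. □

**7. Asymptotic achievability of the informational bounds.**

*A. Reversible noise.* We can now prove the main result. Its encoders are deterministic and do not depend on $Q$.

THEOREM 4. *Assume* (2.1) *and* (2.2), *and let $L\to\infty$.*

(a) *Let $\varepsilon\to0$, $\limsup\delta<1$ and $a=z_\delta^2/\varepsilon^2$. If $ne^{-L}/a\to\infty$, then*

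$$k_n(L,\varepsilon,\delta)\sim aL.$$

*The lower bound holds for every $n$, and also for the mutual information of randomized messages.*

(b) *Let $a=k/L\to\infty$ and $ne^{-L}/a\to\infty$. The minimax value of $E_\theta\mathcal E^2$ over $\Theta_L$, for messages of length at most $k$, is asymptotic to $1/a$. It is attained by a scheme for which $\sqrt a\,\mathcal E$ is asymptotically standard normal, uniformly on $\Theta_L$.*

(c) *Let $N\ge1$ be a fixed integer and $ne^{-L}\to\infty$. There are schemes with message length $(N/2+o(1))L$ and*

$$\sup_{\theta\in\Theta_L}E_\theta\mathcal E^2\to\frac2{N+2}.$$

*No schemes with message length $(N/2+o(1))L$ have a smaller lower limit.*

PROOF. Let $M=\lceil\omega e^L\rceil$. Fix a word of length $dM$ in which every letter occurs $M$ times. Take $N$ disjoint blocks of $dM$ samples. Let $S_j$ be the number of positions in which the $j$th block of $X^n$ agrees with the word, and define $S_j'$ in the same way from $Y^n$.

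Then $ES_j=M$. The variable $1\{X_i=x\}-1\{Y_i=x\}$ has mean 0 and is therefore symmetric. Its variances, summed over $x\in\mathcal X$, equal $2p$. So Proposition 1 applies on $\Theta_L$ with $\nu=2Mp\ge\omega$, and we put $\hat p=\hat\nu/(2M)$. The message has length at most

$$N\big(\tfrac12L+\tfrac32\log\omega+4\big).\tag{7.1}$$

In (a) take $N=\lceil2(1+\eta)a\rceil$, with $\eta>0$ arbitrary. In (b) take the largest $N$ for which (7.1) is at most $k$. In each case the assumption on $n$ lets us choose $\omega\to\infty$ so slowly that $\log\omega=o(L)$ and $NdM\le n$. Then $N\sim2a$ in (b), and Proposition 1 gives all the direct parts.

The converses in (b) and (c) are Theorem 2. For (a), suppose that $k=(1-\eta)aL$ suffices along a subsequence, where $0<\eta<1$. We may assume that $z_\delta\to z\in(0,\infty]$.

If $z<\infty$, choose $x$ with $\sqrt{1-\eta}\,z<x<z$. Apply Theorem 3(a) to the indicator of $(x,\infty)$. It gives $\lim\delta\ge\Pr\{|Z|>x\}$, which contradicts $x<z$.

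If $z=\infty$, Theorem 3(b) gives $\log(1/\delta)\le(1-\eta+o(1))z_\delta^2/2$. This contradicts $\log(1/\delta)\sim z_\delta^2/2$. □

*B. Arbitrary sequences.* Now let the helper hold any $x\in\{0,1\}^n$ and the statistician any $y\in\{0,1\}^n$, and let them share random bits. Write $d_H$ for the Hamming distance of $x$ and $y$. Let $C_n(\varepsilon,\delta)$ be the least number of bits in a single message that permits an estimate with

$$\Pr\{|\hat d_H-d_H|\le\varepsilon d_H\}\ge1-\delta\qquad\text{for all }x,y.$$

THEOREM 5. *Let $\varepsilon\to0$, $\limsup\delta<1$ and $a=z_\delta^2/\varepsilon^2$. If $n/a\to\infty$, then*

$$C_n(\varepsilon,\delta)\sim a\log_2(n/a).$$

PROOF. Let $\omega\to\infty$ with $\omega^2\le a$ and $\log\omega=o(\log(n/a))$.

For the converse, note that the shared bits select a deterministic protocol, of which only the set of pairs where it errs matters. There are finitely many such sets, so we may take the shared randomness to be finite-valued. Run the protocol on the data of Example 1, with $L=\log(n/\omega a)$. The randomness and the message together form a $U\in\mathcal M_n[C_n\log2]$.

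On $\Theta_L$ the distance $d_H$ is binomial with mean $np\ge\omega a$. By Chernoff's bound,

$$\Pr\{|d_H/np-1|>\omega^{-1/4}\varepsilon\}\le2\exp\{-\omega^{1/2}z_\delta^2/3\}=o(\delta).$$

So $\hat d_H/n$ estimates $p$ with relative error $(1+o(1))\varepsilon$, except with probability $(1+o(1))\delta$. Theorem 4(a) gives

$$C_n\log2\ge(1-o(1))aL\sim a\log(n/a).$$

For the direct part let $N=\lceil2(1+\eta)a\rceil$. Independently for each $j\le N$, draw a uniformly random word and a random set that contains each position independently with probability $\omega^2/N$. Let $S_j$ and $S_j'$ count the positions of the set in which $x$ and $y$, respectively, agree with the word. Then

$$M=\frac{\omega^2n}{2N},\qquad\nu=\frac{\omega^2d_H}{N}.$$

Proposition 1(b) applies whenever $d_H>N/\omega$, at a cost of $(1+o(1))\frac N2\log_2(n/N)$ bits.

Small distances are handled by syndromes, as in Körner and Marton (1979). Let $\mathcal B$ be the set of words of weight at most $N/\omega$. Let $H$ be a uniformly random binary matrix with $\lceil\log_2|\mathcal B|\rceil+N$ rows. The helper also sends $Hx$. If $H(x\oplus y)=Hw$ for some $w\in\mathcal B$, the statistician reports the weight of such a $w$. Otherwise he uses the counts.

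A match with some $w\ne x\oplus y$ has probability at most $2^{-N}$. So the total error probability is at most $\delta$. The extra cost is at most

$$\frac N\omega\log_2\frac{e\omega n}N+N+1=o\big(N\log(n/N)\big).$$

Since $\eta$ is arbitrary, the theorem follows. □

REMARKS.

1. Theorem 1 is sharp for every $Q$. In the proof of Theorem 4 take one block and $U=S_1$, so that $I(X^n\wedge U)\le(1+o(1))L/2$. Uniformly for $\log t\in T$, the variable $\Delta_1/\sqrt{2Mp(t)}$ tends to $\mathcal N(0,1)$ under $\mu_t$ and to $\mathcal N(0,c)$ under $\mu_{ct}$. By lower semicontinuity, $D(\mu_{ct}\|\mu_t)\ge\frac12(c-1-\log c)-o(1)$. The Cramér–Rao inequality for $\Delta_1^2$ and (6.2) likewise give $t^2I(t;Y^n|U)\ge\frac12-o(1)$.

2. The statistician uses his data only through his own counts and syndrome, which can be encoded like the helper's. Theorems 4 and 5 therefore remain true when each terminal sends a message of the stated length to a third party, as in Zhang and Berger (1988).

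3. The lower bound of Theorem 5 applies to the memory of any one-pass algorithm that estimates a frequency moment under insertions and deletions. Insert $x$, transmit the memory and delete $y$.

4. We have not determined the constant in Theorem 5 for fixed $\varepsilon$. Nor have we found the limiting quadratic risk when $2k/L$ tends to a finite number that is not an integer.

**8. The $J$ function in the symmetric Bernoulli case.** We return to the fixed-rate problem of Ahlswede and Burnashev. Take their Bernoulli family in its natural parameter. That is, $X$ is uniform on $\{-1,1\}$ and

$$f(y|\beta,x)=\frac1{1+e^{-\beta xy}},\qquad y\in\{-1,1\},\quad|\beta|<L.\tag{8.1}$$

The crossover probability is $p=1/(1+e^\beta)$. Their quantities are

$$J_n(R)=\sup_{U\in\mathcal M_n[nR]}\ \inf_{|\beta|<L}\frac1nI(\beta;Y^n|U),\qquad J(R)=\lim_nJ_n(R),$$

and the minimax value $e_n(R)$ of $E_\beta(\hat\beta-\beta)^2$ for encoders with $\log\|s_n\|\le nR$.

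THEOREM 6. *Consider the family* (8.1).

(a) *As $L\to\infty$, uniformly in $R>0$,*

$$J(R)\sim\min\{R/L,\ e^{-L}\}.$$

*Both $\liminf_nne_n(R)$ and $\limsup_nne_n(R)$ are asymptotic to $\max\{L/R,\ e^L\}$, again uniformly in $R$.*

(b) *For all $r$, $R$ and $L$ we have $J_r(R)\le2r^2Re^{-L}$.*

*In particular, for every fixed $r$, $J_r(R)/J(R)\to0$ as $L\to\infty$, uniformly in $0<R\le Le^{-L}$.*

That parities of several letters can be more informative than single letters is known [Amari (2011)]. The theorem adds the asymptotic value of $J$ and shows that no fixed block length comes near it at low rates.

PROOF. *Converse part of* (a). With $X$ known, the information per letter is $p(1-p)\le e^{-|\beta|}$. Hence $J_n(R)\le e^{-L}$.

For $\beta>0$ we are in Example 1, with $\beta=\log\coth(\theta/2)$ and $d\beta/d\theta=-1/\sinh\theta$. So (4.2) becomes

$$\int_0^\infty\frac\theta{\sinh\theta}\,I(\beta;Y^n|U)\,d\beta\le nR.\tag{8.2}$$

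The weight tends to 1 uniformly on $[\sqrt L,L]$. Therefore $J_n(R)\le(1+o(1))R/L$.

For the risk we use van Trees' inequality. It bounds the Bayes risk below by $(\int\lambda I+\int\lambda'^2/\lambda)^{-1}$, for a smooth prior density $\lambda$ vanishing at the ends of its support. A prior on $[\sqrt L,L]$ with $\lambda\le(1+o(1))/L$ gives $\liminf_nne_n(R)\ge(1-o(1))L/R$, by (8.2). Priors concentrated near $L$ give $\liminf_nne_n(R)\ge e^L$.

*Direct part of* (a). Let $m=\lceil e^L/2\rceil$ and $l=\lceil e^L/\sqrt L\rceil$. A segment of $ml$ letters is described by

(i) the sums of its consecutive blocks of length $m$,

(ii) the products of its consecutive blocks of length $l$,

(iii) every $l$th letter.

A sum of $m$ fair signs has entropy at most $\frac12\log m+1$. So the entropy per letter is at most

$$R_0=\frac{\frac12\log m+1}m+\frac{2\log2}l\sim Le^{-L}.$$

We claim that the Fisher information per letter is at least $(1-o(1))e^{-L}$ for all $|\beta|\le L$. By symmetry let $\beta\ge0$. It suffices that one of the three descriptions provide this much.

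Suppose that $p\le L^{1/4}e^{-L}$. The products of corresponding blocks of $X^n$ and $Y^n$ differ with probability $q=(1-(1-2p)^l)/2\le lp$. Hence (ii) provides at least

$$\frac{(dq/d\beta)^2}{lq}\ge p(1-p)^2(1-2p)^{2l}\ge(1-o(1))e^{-L},$$

because $lp\to0$.

Suppose that $L^{1/4}e^{-L}\le p\le L^{-1/4}$. Half the difference of two corresponding block sums is a variable $\Delta$ as in Proposition 1, with $\nu=mp\to\infty$. By (6.2) and the Cramér–Rao inequality for $\Delta^2$, (i) provides at least

$$\frac{(1-p)^2}{m(2+1/\nu)}\sim e^{-L}.$$

Finally, if $L^{-1/4}\le p\le\frac12$, then (iii) provides $p(1-p)/l\ge e^{-L}$ for large $L$. This proves the claim.

Now describe only a fraction $(1-1/L)\min\{1,R/R_0\}$ of the segments. The entropy rate is below $R$, and the lower bound for $J(R)$ follows.

For fixed $L$ and $R$, a block code of rate $R$ conveys these i.i.d. descriptions except with probability exponentially small in $n$. The loss is bounded, so this exception contributes $o(1/n)$ to the risk. A description together with its segment of $Y^n$ takes finitely many values, whose probabilities are positive and analytic in $\beta$. By (iii), the parameter is identifiable and the Fisher information is positive. For i.i.d. observations from such a family, the maximum likelihood estimator over $[-L-1,L+1]$ has mean square error asymptotic to the reciprocal of the total Fisher information, uniformly on $[-L,L]$ [Ibragimov and Khas'minskii (1981), Chapter III]. This gives the upper bound for $e_n(R)$.

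*Proof of* (b). Let $U\in\mathcal M_r[rR]$, and give the $r$ channels separate parameters $\beta_1,\dots,\beta_r$. The score for $\beta$ is the sum of the $r$ partial scores, evaluated at $\beta_1=\dots=\beta_r=\beta$.

The distribution of $V=(U,(Y_j)_{j\ne i})$ does not depend on $\beta_i$. Put $b=E(X_i|V)$ and $\rho=\tanh(\beta_i/2)$, so that $\Pr\{Y_i=y|V\}=(1+\rho by)/2$. The $i$th partial score has second moment

$$\Big(\frac{d\rho}{d\beta_i}\Big)^2E\frac{b^2}{1-\rho^2b^2}\le p(1-p)\,Eb^2.$$

By Pinsker's inequality, data processing and the independence of the $X_j$,

$$Eb^2\le2I(X_i\wedge V)\le2I\big(X_i\wedge U\,\big|\,(X_j)_{j\ne i}\big)\le2rR.$$

Therefore $I(\beta;Y^r|U)\le2r^3R\,p(1-p)$. Divide by $r$ and let $\beta\to L$. □
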